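# Two Names but Not Three: A Sharp Threshold for Local Recovery of Many-to-One Mappings from Unpaired Random Corpora

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent training can learn a many-to-one mapping from text to knowledge graphs after the pairing between them has been erased. We study when such a mapping can be recovered in a random model of this task. Each of $k$ entities has a bounded number of names, used with possibly unequal probabilities. Facts are uniformly random triples, relation labels are common to both domains, and the two corpora share a fraction $s$ of their facts. The mean degree lies between a large constant and order $\exp(\sqrt{\log k})$. In this model, matching the two empirical distributions identifies most of the mapping, whatever the number of names. Computing it undergoes a transition, governed by a growth rate $\beta$ of trees weighted by the name probabilities. If $s^2\beta>1$, a polynomial-time comparison of neighborhoods recovers most names. For a shuffled corpus ($s=1$) it can be completed to exact recovery, at the optimal sample size to first order. If $s^2\beta<1$, every fixed comparison of neighborhoods of the same radius fails, and polynomials of degree $k^{\Omega(1/\log\lambda)}$, where $\lambda$ is the degree parameter, cannot strongly separate related corpora from unrelated ones. With one symmetric relation, equally likely names and no noise, the transition falls between two and three names per entity.

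## 1 Introduction

Suppose that sentences $x\in\mathcal X$ express facts $y\in\mathcal Y$ through an unknown mapping $y=f(x)$, and that we observe a corpus from each domain but no matched pairs. Many sentences express the same fact, so $f$ has no inverse. Guo et al. (2021) handle this with CycleCVAE, which adds a latent variable $z$ and seeks a bijection between $x$ and $(y,z)$. Trained on a shuffled copy of the WebNLG corpus, it performs about as well as supervised systems.

Their theory does not reach that experiment. It concerns affine maps, assumes that the distribution of $y$ singles out the correct map, and optimizes under the constraint that $\hat y$ already has this distribution. Two questions remain. Does the constraint determine a many-to-one mapping between graphs and text? And can a mapping that satisfies it be found?

We study both questions in a model, developed in Section 3, in which the many-to-one structure comes from synonyms. Section 4 shows that the first answer is yes for any bounded number of synonyms, given a constant number of facts per entity. The second answer depends on one explicit quantity $s^2\beta$. Above $1$ we give a polynomial-time algorithm. Below $1$ we prove failure for a class of local methods that contains this algorithm, and for low-degree polynomial tests.

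The failure occurs even when the two corpora contain exactly the same facts. For a bijection, that case is random graph isomorphism, which is easy. A many-to-one mapping thus creates an obstacle that is separate from both reconstruction error and identifiability.

## 2 Related Work

**Unpaired Translation.** Cycle consistency (Zhu et al., 2017) was extended to non-bijective data with latent variables by Almahairi et al. (2018) and Guo et al. (2021). Recent identifiability results, such as Shrestha et al. (2026), use side information or structural assumptions on a continuous map. We know of no earlier threshold for recovering a surjection between unpaired graphs.

**One-to-One Graph Matching.** Sparse correlated random graphs can be matched efficiently when their squared correlation exceeds Otter's constant $0.338\ldots$ (Ganassali et al., 2022; Mao et al., 2023a; Cheng et al., 2026). Ding et al. (2023) prove a low-degree lower bound below that value. The closest work is Maier and Massoulié (2025), who allow unequal densities and a hidden injection. For one symmetric relation and equally likely names, our pair of neighborhood trees is an instance of theirs. The tree-testing threshold in that case, at constant degree, is therefore their result.

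A surjection raises further issues. Unequal name probabilities lead to a new constant, built from all moments of those probabilities. Also, the names of an entity jointly account for all of its facts, so a method that combines several names might beat every pairwise test. Our low-degree bound covers such combinations, including the noiseless case, where one corpus is an exact linear image of the other.

**Borrowed Techniques.** The tree-indexed eigenbasis, its Gaussian limit, and amplification by counting pairs of children come from Ganassali et al. (2022). Rejecting false matches through disjoint branches comes from Ganassali and Massoulié (2020). Iterative correction by neighbors appears in Mao et al. (2023b). Ding et al. (2023) recognized that rare dense subgraphs must be controlled in the low-degree calculation. They condition on their absence, whereas we bound their contribution in $L^1$. We prove every version that we use.

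## 3 Model Development

### 3.1 Random Surjective Model

Let $\Sigma$ be a set of $q$ *roles* with an involution $\sigma\mapsto\bar\sigma$. A triple $[a,\sigma,b]$ is identified with $[b,\bar\sigma,a]$, and $\{\sigma,\bar\sigma\}$ is its *relation*. A symmetric relation supplies one role and a directed relation supplies two.

**Definition 1 (Random Surjective Model).** Fix $s\in(0,1]$ and a finitely supported distribution $\pi$ on $(0,1]$, with smallest atom $p_*$. There are $k$ *entities* and $n$ *names*. Name $i$ has a *weight* $p_i$ and refers to the entity $f(i)$, where
$$\sum_{i:f(i)=a}p_i=1\quad\text{for all }a,\qquad \frac1k\sum_{i:p_i=p}p_i=\pi(p)\quad\text{for all }p.$$
Any surjection with these properties is allowed. It is hidden by a uniform permutation of the entities and an independent uniform weight-preserving permutation of the names.

A *sample* is a sentence $x=[i,\sigma,j]$ together with its fact $f(x)=[f(i),\sigma,f(j)]$. Here $i,\sigma,j$ are independent, $\sigma$ is uniform, and each name $i$ has probability $p_i/k$. Draw three independent batches of samples, with Poisson sizes of means $sm$, $(1-s)m$ and $(1-s)m$. The *text corpus* $X$ is the multiset of sentences in batches 1 and 2. The *graph corpus* $Y$ is the multiset of facts in batches 1 and 3.

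Equivalently, facts are uniform and each mention of an entity chooses a name at random. We call batch 1 *shared*. The case $s=1$ corresponds to the shuffled protocol of Guo et al. (2021). Note that $k\le n\le k/p_*$.

We view $X$ and $Y$ as multigraphs with roles on their edges. The mean number of facts per entity and role is $\lambda=2m/(qk)$. Throughout, $k\to\infty$ and
$$\lambda_0\le\lambda\le \exp\sqrt{\log k}.\tag{1}$$
The constants $\lambda_0,C,c_0,c_1$ depend only on $(\Sigma,\pi,s)$, and $C$ may change between lines. "With high probability" (w.h.p.) means with probability $1-o(1)$. Our algorithms know the model parameters but not the individual weights. Our lower bounds hold even if the weights are revealed.

### 3.2 Distribution Matching

A candidate $g:[n]\to[k]$ translates $X$ into a multiset $g(X)$. The empirical form of the CycleCVAE distributional constraint is $g(X)=Y$. More generally, we maximize the multiset overlap $|g(X)\cap Y|$, which is the same as minimizing the $\ell_1$ distance between the two count vectors.

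Let $\mathbb P$ be the law in Definition 1. Let $\mathbb Q$ be obtained from it by redrawing both names in every sentence independently. Under $\mathbb Q$ the corpora keep their relation counts and are otherwise unrelated.

### 3.3 Local Aligners

**Definition 2 (Local Aligner).** Put $d=\lfloor\log k/(30\log\lambda)\rfloor$. A local aligner scores each pair $(i,a)$ using the isomorphism types of the radius-$(d+1)$ balls around $i$ in $X$ and around $a$ in $Y$, together with i.i.d. random seeds attached to $i$ and $a$. The scoring function is arbitrary but is chosen independently of the corpora. Each name is sent to a highest-scoring entity, with ties broken uniformly.

This includes any similarity between embeddings computed from the graph structure by fixed message-passing networks with at most $d+1$ layers, of any width.

## 4 Formal Analysis

### 4.1 The Growth Rate

The probability that $c+1$ mentions of a uniform entity all use the same name is
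$$\phi(c)=\sum_p\pi(p)p^c=\frac1k\sum_ip_i^{c+1}.$$
Let $T$ range over isomorphism classes of finite rooted trees with a role on each parent-to-child edge. Write $|T|$ for the number of edges and $c_v$ for the number of children of $v$. Define
$$\beta=\limsup_{\ell\to\infty}\Big(\sum_{|T|=\ell}\ \prod_{v\in T}\phi(c_v)\Big)^{1/\ell}.\tag{2}$$

Let $\beta_q$ be the value for $\phi\equiv1$. Then $\beta_1=2.9557\ldots$ (Otter, 1948) and $\beta_2=5.6465\ldots$ (OEIS A000151). Comparison with labeled trees and with plane trees gives $eq\le\beta_q\le4q$. Since $\phi(1)^c\le\phi(c)\le(\max_i p_i)^c$,
$$\beta_q\,\phi(1)\le\beta\le\beta_q\max_ip_i.\tag{3}$$
In particular, $\beta=\beta_q/r$ when every entity has $r$ equally likely names.

### 4.2 Recovery and Its Limits

All statements assume Definition 1 and (1). The first does not involve $\beta$.

**Proposition 3.**

(a) W.h.p., every maximizer of $|g(X)\cap Y|$ agrees with $f$ on all but $Ck/\lambda$ names.

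(b) W.h.p. under $\mathbb P$, every $g$ that agrees with $f$ on at least $Ck/\sqrt\lambda$ names has overlap greater than $12n$. W.h.p. under $\mathbb Q$, no $g$ does.

By (b), any method that recovers that many names also distinguishes $\mathbb P$ from $\mathbb Q$. Our main result is the following.

**Theorem 4.**

(a) If $s^2\beta>1$, there is a local aligner, running in expected polynomial time, that maps each name incorrectly with probability at most $e^{-c_1\lambda}+o(1)$.

(b) If $s^2\beta<1$, every local aligner maps each name correctly with probability $o(1)$.

(c) If $s^2\beta<1$, let $F(X,Y)$ be a polynomial of degree at most $k^{c_1/\log\lambda}$ in the sentence counts of $X$. Its coefficients may be arbitrary functions of $Y$. Whenever both variances are finite,
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le C\Big(\sqrt{\operatorname{Var}_{\mathbb P}F}+\sqrt{\operatorname{Var}_{\mathbb Q}F}\Big).$$

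A statistic *strongly separates* two laws if the gap between its means is an unbounded multiple of both standard deviations. Part (c) excludes this.

For a shuffled corpus we also determine the sample size needed for *exact recovery*, meaning agreement with $f$ on every name that occurs in $X$.

**Theorem 5.** Let $s=1$, fix $\varepsilon>0$, and let $\mu=2mp_*/k$ be the expected number of mentions of a least likely name.

(a) If $\mu\ge(\frac12+\varepsilon)\log k$, then w.h.p. every solution of $g(X)=Y$ is an exact recovery. If also $\beta>1$, one is found w.h.p. in expected polynomial time.

(b) If $\mu\le(\frac12-\varepsilon)\log k$, every estimator achieves exact recovery with probability $o(1)$.

**Corollary 6.** Let $s=1$, let every entity have $r$ equally likely names, and let $m\ge(\frac12+\varepsilon)n\log n$. W.h.p., $f$ is the only solution of $g(X)=Y$. It is found w.h.p. in expected polynomial time if $r<\beta_q$, while Theorem 4(b,c) apply if $r>\beta_q$. The transition lies between $r=2$ and $3$ for one symmetric relation, and between $r=5$ and $6$ for one directed relation.

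The corollary follows because every name occurs w.h.p. at this sample size.

### 4.3 Implications for Cycle Training

In Corollary 6, numbering the names of each entity gives a bijection $i\leftrightarrow(f(i),z)$, with $z$ uniform on $[r]$ and independent of the entity. This is the implicit bijection that CycleCVAE seeks. It exists for every $r$, and the distributional constraint identifies it up to the numbering. The whole difficulty lies in reaching the constraint set, which an analysis of constrained local minima does not address.

A larger shared relation vocabulary compensates for more varied naming. By (3), $e\,q\,s^2\phi(1)>1$ is enough for efficient recovery, so the tolerable number of names grows linearly with $q$.

Parts (b) and (c) of Theorem 4 are unconditional for the classes they name. For general polynomial-time algorithms, including networks trained on the given corpora, they are evidence of hardness and not a proof.

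## 5 Conclusion

In a random model of unpaired graph-to-text learning, distribution matching identifies a many-to-one mapping, while the growth rate (2) decides whether local methods can find it. We have not treated the boundary $s^2\beta=1$, small constant degrees, or the dynamics of gradient training. Allowing one name to refer to several entities would give a many-to-many version of the question.

---

# Supplementary Materials

Section A proves Proposition 3. Sections B, C and D prove the three parts of Theorem 4. Section E proves Theorem 5.

By (1), $\lambda=k^{o(1)}$. A sentence $[i,\sigma,j]$ with $i\ne j$ has a Poisson count of mean $\lambda p_ip_j/k$. A fact $[a,\sigma,b]$ with $a\neq b$ has a Poisson count of mean $\lambda/k$. These values are upper bounds for loops.

A rooted tree $T$ is a multiset of $c_T$ *branches* $(\sigma,S)$, where $S$ is the subtree at a child with role $\sigma$. Put
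$$W_T=s^{2|T|}\prod_{v\in T}\phi(c_v)=\phi(c_T)\prod_{(\sigma,S)\in T}s^2W_S,\qquad \mathcal Z=\sum_TW_T.\tag{4}$$
If $s^2\beta>1$ then $\mathcal Z=\infty$. If $s^2\beta<1$ then $\sum_T(|T|+1)W_T<\infty$.

## A Proof of Proposition 3

Index the samples of all three batches by $t$, writing them as $(x_t,y_t)$. The overlap is the size of a largest matching between $X$ and $Y$ whose pairs satisfy $g(x_t)=y_{t'}$. The following hold w.h.p.

**(A1)** *For every $g$, such a matching has at most $9n$ pairs with $t\ne t'$.*

Each index lies in at most two pairs, so otherwise $3n$ pairs have disjoint indices. A fact takes any given value with probability at most $2/(qk^2)$. The number of samples is Poisson with mean at most $2m$. For fixed $g$, the expected number of such collections is therefore at most $(2q\lambda^2)^{3n}/(3n)!\le k^{-2n}$. There are $k^n$ maps $g$.

This argument also applies under $\mathbb Q$. There $g(x_t)=y_t$ has probability at most $2/k^2$, and the same count gives at most $3n$ pairs with $t=t'$. So under $\mathbb Q$ every overlap is at most $12n$.

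**(A2)** *For every set $U$ of names, at least $\frac12sm\,p_*|U|/k-n$ shared sentences touch $U$, and at least $\frac12sm(p_*|U|/k)^2-n$ lie inside $U$.*

Use $\Pr[\mathrm{Poi}(\nu)\le\nu/2-n]\le e^{-n}$ and a union bound over $2^n$ sets.

**(A3)** *No set of $v\le5$ entities spans more than $v$ facts of $Y$.*

The expected number of violations is $O(k^v(\lambda/k)^{v+1})=o(1)$.

Since $m=q\lambda k/2$, part (b) follows from (A1) and (A2).

For (a), let $g$ be a maximizer and $U$ its set of errors. Its overlap is at least the number of shared samples. By (A1), at most $9n$ shared sentences have $g(x)\ne f(x)$. A sentence $[i,\sigma,j]$ with $i\in U$ can have $g(x)=f(x)$ only if $f(j)=g(i)$. By (A3), at most two shared sentences per name $i$ do so. Hence at most $11n$ shared sentences touch $U$, and (A2) gives $|U|\le Ck/\lambda$. ∎

## B Proof of Theorem 4(a)

We describe the neighborhoods as random trees, build a test with small constant errors, amplify it, and apply it to the corpora. The map $f$ is fixed throughout.

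### B.1 Neighborhood Trees

Define a *correlated pair* $(\mathsf x,\mathsf y)$, consisting of a text tree and a graph tree. The root of $\mathsf x$ has a weight $p\sim\pi$. For each role, independently, the roots have

- $\mathrm{Poi}(s\lambda p)$ shared children,
- $\mathrm{Poi}((1-s)\lambda p)$ children in $\mathsf x$ only,
- $\mathrm{Poi}(\lambda(1-sp))$ children in $\mathsf y$ only.

Each child starts an independent correlated pair, of which an unshared child keeps only the relevant tree. Marginally, $\mathsf y$ has $\mathrm{Poi}(\lambda)$ children per role at every vertex, whatever $p$ is. An *independent pair* has the product of the two marginal laws.

Let $\Gamma$ be the multigraph of the facts in all three batches, and let $N=k^{1/3}$.

**Lemma 7.** Fix a name $i$ and a bounded number of entities other than $f(i)$. W.h.p. the radius-$3(d+1)$ balls in $\Gamma$ around $f(i)$ and these entities are disjoint trees with at most $N$ vertices. Up to total variation $o(1)$, the radius-$(d+1)$ balls around $i$ in $X$ and $f(i)$ in $Y$ form a truncated correlated pair with root weight $p_i$, and the other balls in $Y$ are independent graph trees.

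*Proof.* Explore $\Gamma$ breadth first, recording the batch and the two names of each edge. Compare this with the branching process in which each entity has $\mathrm{Poi}((2-s)\lambda)$ samples per role, with uniform other ends. The two agree until some edge ends at an entity already discovered. The branching process has expected size $O((2q\lambda)^{3d+3})\le k^{1/5+o(1)}$ when $\lambda\ge2q$, so w.h.p. its size is at most $N$. A repeated entity then has probability $O(\lambda N^2/k)=o(1)$.

At an entity with a distinguished name of weight $p$, thinning by batch and name gives the three rates above. The name at the other end has weight law $\pi$. ∎

### B.2 A Test with Small Constant Errors

**Lemma 8.** Suppose $\mathcal Z=\infty$. For each $\epsilon>0$ there are a depth $t_0$ and a polynomial-time test on trees of that depth, not using their weights, that distinguishes correlated from independent pairs with both errors at most $\epsilon$ for all large $\lambda$.

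*Proof.* Suppose first that the weights are visible. Let $h_j$ be the orthonormal Hermite polynomials. If $T$ has $n_{\sigma,S}$ copies of the branch $(\sigma,S)$, put $h_T(u)=\prod h_{n_{\sigma,S}}(u_{\sigma,S})$. Define features recursively, with value $1$ when $T$ is a single vertex:
$$A_T(\mathsf x)=\Big(\frac{p^{c_T}}{\phi(c_T)}\Big)^{1/2}h_T(\bar A),\qquad B_T(\mathsf y)=h_T(\bar B),$$
$$\bar A_{\sigma,S}=\frac{\sum_jA_S(\mathsf x_j)-\lambda p\,\mathbb EA_S}{\sqrt{\lambda p}},\qquad \bar B_{\sigma,S}=\frac{\sum_bB_S(\mathsf y_b)-\lambda\,\mathbb EB_S}{\sqrt\lambda}.$$
The sums run over children with role $\sigma$, and $\mathsf x_j,\mathsf y_b$ are their subtrees.

We claim that as $\lambda\to\infty$, all mixed moments of these features converge for a correlated pair, with
$$\mathbb EA_SA_T\to1_{S=T},\qquad\mathbb EB_SB_T\to1_{S=T},\qquad\mathbb EA_SB_T\to1_{S=T}\sqrt{W_T}.\tag{5}$$

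Use induction on the depth of the indexing trees. Given $p$, any finite part of $(\bar A,\bar B)$ is a centered compound Poisson vector. Its cumulants of order $j\ge2$ equal $\lambda^{1-j/2}$ times fixed combinations of moments of the child features. Its moments therefore converge to Gaussian moments. In the limit, the pairs $(\bar A_{\sigma,S},\bar B_{\sigma,S})$ are independent, with unit variances and correlation $s\sqrt{pW_S}$.

Standard Gaussians with correlation $\rho$ satisfy $\mathbb Eh_j(u)h_{j'}(u')=1_{j=j'}\rho^j$. By (4),
$$\mathbb E[h_S(\bar A)h_T(\bar B)\mid p]\to1_{S=T}\big(p^{c_T}W_T/\phi(c_T)\big)^{1/2}.$$
Multiplying by the prefactor of $A_S$ and averaging over $p$ gives the last limit in (5). The other two follow in the same way. The cumulant formula also expresses the centering constants as explicit polynomials in $\lambda^{-1/2}$.

Choose a finite family $\mathcal S$ with $w=\sum_{S\in\mathcal S}W_S$ large, and let $t_0$ exceed its depths by one. Fix a role $\sigma$ and form
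$$\sum_{S\in\mathcal S}\sqrt{W_S}\,\bar A_{\sigma,S}\bar B_{\sigma,S}.$$
For an independent pair, its mean is $0$ and its variance tends to $w$. For a correlated pair with root weight $p$, its limiting mean is $s\sqrt p\,w$ and its limiting variance is at most $2w$. Thresholding at $s\sqrt{p_*}\,w/2$ gives errors at most $8/(s^2p_*w)+o_\lambda(1)$.

Weights are needed only at depths less than $t_0$. Estimate each by the atom of $\pi$ nearest to its number of children divided by $q\lambda$. The expected number of wrong estimates is $O(\lambda^{t_0}e^{-\Omega(\lambda)})$, which tends to $0$. ∎

### B.3 Amplification

To center the next statistic, we *decorate* each tree with private randomness. A tree of depth $t_0$ needs no decoration. To decorate a tree of depth $t+1$, decorate each child subtree independently and give it a *twin*. The twin is a fresh decorated tree of depth $t$, drawn from the marginal law of a child subtree. Twins are marked by a prime.

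Let $\kappa_{t_0}\in\{0,1\}$ be the test of Lemma 8. For children $j$ of $\mathsf x$ and $b$ of $\mathsf y$, put
$$z_{jb}=\kappa_t(\mathsf x_j,\mathsf y_b)-\kappa_t(\mathsf x_j',\mathsf y_b)-\kappa_t(\mathsf x_j,\mathsf y_b')+\kappa_t(\mathsf x_j',\mathsf y_b').$$
Define $\kappa_{t+1}=1\{\sum_{j,b}z_{jb}\ge\theta\}$, where $\theta=sq\lambda p_*/16$. Let $\epsilon_t$ be the probability that $\kappa_t$ accepts an independent pair, and $\delta_t$ the probability that it rejects a correlated pair.

**Lemma 9.** There is $C_1\ge1$, independent of $t$, $\lambda$ and the initial test, such that $\epsilon_t+\delta_t\le\frac12$ implies
$$\epsilon_{t+1}\le C_1\epsilon_t(\epsilon_t+1/\lambda),\qquad\delta_{t+1}\le C_1(\epsilon_t+1/\lambda).$$

*Proof.* Let $n_1,n_2$ be the numbers of children of the two roots. Each is stochastically at most $\mathrm{Poi}(q\lambda)$. Always $|z_{jb}|\le2$. If $\mathsf x_j$ and $\mathsf y_b$ are independent, then $\mathbb Ez_{jb}^2\le16\epsilon_t$.

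Consider an independent pair and condition on $n_1,n_2$. Exchanging a subtree with its twin preserves the law and changes the sign of one row or column of $z$. So $\sum z_{jb}$ has the law of $\sum\xi_j\xi'_bz_{jb}$, with independent uniform signs. Bonami's inequality states that $\mathbb EP^4\le81(\mathbb EP^2)^2$ for a quadratic polynomial $P$ in such signs (O'Donnell, 2014, Chapter 9). Entries in different rows and columns are independent, so
$$\mathbb E\Big(\sum z_{jb}\Big)^4\le81\,\mathbb E\Big(\sum z_{jb}^2\Big)^2\le C\big(n_1^2n_2^2\epsilon_t^2+n_1n_2(n_1+n_2)\epsilon_t\big).$$
Average over $n_1,n_2$ and divide by $\theta^4$ to obtain the first bound.

Now consider a correlated pair. Its number $n_0$ of shared children is at least $8\theta$, except with probability $O(1/\lambda)$. The $n_0$ terms that compare a shared child with itself are independent, with mean $1-\delta_t-\epsilon_t\ge\frac12$. Their sum is at least $2\theta$, except with probability $O(1/\lambda)$.

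Given the numbers of children of each kind, regard each child with its subtrees and twins as one independent unit. Every remaining $z_{jb}$ depends on two units and has mean zero given either one. Two such terms are uncorrelated unless they use the same two units, and at most two terms use any given two. Their sum has second moment at most $32\epsilon_t\,\mathbb En_1n_2\le C\lambda^2\epsilon_t$. It falls below $-\theta$ with probability $O(\epsilon_t)$. ∎

Apply Lemma 8 with $\epsilon=1/(16C_1)$, and take $\lambda_0\ge16C_1^2$ large enough for that lemma. By induction, $\delta_t\le1/8$, and $u_t=2C_1\epsilon_t\le 1/8$ satisfies
$$u_{t+1}\le u_t\max(u_t,\lambda^{-1/2}).$$
After $O(\log\log\lambda)=o(d)$ steps, each further step gains a factor $\lambda^{-1/2}$. Hence
$$\delta_d\le1/8,\qquad\epsilon_d\le k^{-1/60+o(1)}.\tag{6}$$

### B.4 The Aligner

Give $(i,a)$ score $1$ if both of the following hold, and score $0$ otherwise:

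- both radius-$(d+1)$ balls are trees with at most $N$ vertices;
- some $102$ branches at $i$ can be matched to $102$ distinct branches at $a$ so that $\kappa_d$ accepts every matched pair.

Each twin has expected decorated size at most $2(2q\lambda)^d\le k$. The test is evaluated by dynamic programming over pairs of vertices, followed by bipartite matching. The expected running time is polynomial.

By Lemma 7 and (6), the number of accepted shared branches of $(i,f(i))$ is, up to total variation $o(1)$, Poisson with mean at least $\frac78sq\lambda p_*$. So this pair scores $1$ except with probability $e^{-c_1\lambda}+o(1)$.

It remains to exclude $a\ne f(i)$. Work on the event that the radius-$3(d+1)$ ball of $\Gamma$ around $f(i)$ is a tree. Then $f$ is injective on the text ball around $i$. Suppose $(i,a)$ scores $1$. If $a$ is farther than $2(d+1)$ from $f(i)$ in $\Gamma$, the two balls use disjoint entities. Otherwise both lie in that tree, and we discard the at most two matched pairs containing a branch that points from one root toward the other.

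In both cases we obtain a *configuration*: $100$ accepted pairs of labeled branches at $i$ and $a$, with at most $2N$ vertices including the roots, all belonging to distinct entities.

For a given configuration to occur, each of its edges must be present. Also, no vertex at depth less than $d$ within a branch may have an edge, in its own corpus, to an entity outside the configuration. These conditions concern independent Poisson counts, since the text part and the graph part use disjoint entities. Write $\nu_e$ for the mean count of edge $e$, and put $p_v=1$ for graph vertices. The probability of occurrence is at most
$$\prod_e\nu_e\,\exp\Big(-\sum_vq\lambda p_v(1-2N/k)\Big)\le2\prod_e\nu_e\,\exp\Big(-\sum_vq\lambda p_v\Big),$$
where $v$ ranges over the vertices just described and we used $\lambda N^2/k\to0$.

Apart from the factor $2$ and the $200$ root edges, the right side is the probability of these branches under independent branching processes with i.i.d. vertex labels. The means of the possible root edges sum to at most $q\lambda$ for each branch. Multiply by the probability of acceptance over the decorations and sum over configurations. The result is at most
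$$2(q\lambda)^{200}\epsilon_d^{100}\le k^{-5/3+o(1)}.$$
A union bound over $a$ finishes the proof. ∎

## C Proof of Theorem 4(b)

Consider a correlated pair truncated at depth $t$, with the weights included in $\mathsf x$. Let $\mathcal K_t:L^2(\mathsf y)\to L^2(\mathsf x)$ be conditional expectation. We show that $\mathcal K_t^*\mathcal K_t$ has an orthonormal eigenbasis with eigenvalues $W_T$, indexed by the trees of depth at most $t$. This is clear for $t=0$.

We use the Wiener–Itô isomorphism (Last and Penrose, 2017, Chapter 18). For a Poisson process with finite intensity $\alpha\nu$, it identifies the square-integrable functionals with $\bigoplus_c\mathrm{Sym}^cL^2(\nu)$. It sends
$$\mathcal E(g)=e^{-\sqrt\alpha\int g\,d\nu}\prod_{\text{points }u}\big(1+g(u)/\sqrt\alpha\big)\quad\text{to}\quad\bigoplus_c g^{\otimes c}/\sqrt{c!},$$
and these functionals span a dense subspace.

Given the root weight $p$, the branches of $\mathsf x$ and $\mathsf y$ are Poisson processes with $\alpha=\lambda p$ and $\alpha=\lambda$. In each case $\nu$ is counting measure on $\Sigma$ times the law of a subtree. Shared pairs have rate $s\lambda p$, so the Poisson generating functional gives
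$$\mathbb E[\mathcal E(g')\mathcal E(g)\mid p]=\exp\big(s\sqrt p\,\langle g',(I_\Sigma\otimes\mathcal K_t)g\rangle\big).$$
Given $p$, conditional expectation therefore acts on $\mathrm{Sym}^c$ as $(s\sqrt p\,I_\Sigma\otimes\mathcal K_t)^{\otimes c}$. The law of $\mathsf y$ does not depend on $p$, so averaging gives
$$\mathcal K_{t+1}^*\mathcal K_{t+1}=\bigoplus_c\phi(c)\,\big(s^2I_\Sigma\otimes\mathcal K_t^*\mathcal K_t\big)^{\otimes c}.$$
Symmetric products of eigenvectors are indexed by multisets of branches. Equation (4) completes the induction.

The trace of $\mathcal K_t^*\mathcal K_t$ equals $\sum\Pr(\mathsf x,\mathsf y)^2/(\Pr(\mathsf x)\Pr(\mathsf y))$, the second moment of the likelihood ratio under the product law. This moment is thus at most $\mathcal Z<\infty$ at every depth.

Fix a name $i$ and $J$ entities other than $f(i)$. To be selected, $f(i)$ must beat these $J$ competitors. Under the product law the $J+1$ graph trees are exchangeable, so this has probability $1/(J+1)$. By Lemma 7 and Cauchy–Schwarz, its actual probability is at most
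$$\pi(p_i)^{-1}\sqrt{\mathcal Z/(J+1)}+o(1).$$
Since $J$ is arbitrary, the claim follows. ∎

## D Proof of Theorem 4(c)

Put $D=\lfloor k^{c_1/\log\lambda}\rfloor$, with $c_1$ small enough that $D\le k^{1/(40q)}$, and put $\eta=k^{-1/2}$. We bound the conditional mean of $F$ in terms of a random norm $\Lambda(Y)$ and then prove $\mathbb E\Lambda\le C$.

### D.1 Reduction to a Random Norm

Let $\rho_x,\rho_y$ be the laws of one sentence and one fact. Neither depends on $f$. Let $\mathcal G$ be generated by $Y$ and the number of samples of each relation in each batch. These data have the same law under $\mathbb P$ and $\mathbb Q$. W.h.p. the counts are *typical*, meaning within $k^{2/3}$ of their means. Assume this for the rest of this subsection.

Call a symmetric function $\psi$ of $\ell$ triples *degenerate* if it has mean zero in each argument, given that argument's relation and the other arguments. Let $U_\psi$ be its sum over ordered $\ell$-tuples of distinct samples in a corpus. Given $\mathcal G$, the Hoeffding decomposition writes $F=\sum_{\ell=0}^DU_{\psi_\ell}(X)$ with degenerate $\psi_\ell$. The terms are orthogonal under $\mathbb Q$, and typicality gives
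$$\mathbb E_{\mathbb Q}[F^2\mid\mathcal G]=(1+o(1))\sum_\ell \ell!\,m^\ell\|\psi_\ell\|^2.\tag{7}$$

Draw $\mathbf x\sim\rho_x^{\otimes\ell}$ independently of the random map $f$. Put $\mathbf y=f(\mathbf x)$ and $K\psi(\mathbf y)=\mathbb E[\psi(\mathbf x)\mid\mathbf y]$. For each fixed $f$, this operation preserves degeneracy. Since $\mathbf y$ is independent of $f$, so does $K$.

Under $\mathbb P$, a tuple containing an unshared sentence contributes zero to the conditional mean. Given $\mathcal G$, the shared facts of each relation form a uniform subset of prescribed size. Hence
$$\mathbb E_{\mathbb P}[U_{\psi_\ell}(X)\mid\mathcal G]=s^\ell\,U_{K\tilde\psi_\ell}(Y).\tag{8}$$
Here $\tilde\psi_\ell$ is $\psi_\ell$ times a factor $1+o(1)$ that depends only on the relations of its arguments. It is still degenerate.

For a multiset $H$ of facts, with multiplicities $H_y$, define the product of normalized Charlier polynomials
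$$\chi_H(Y)=\prod_y\frac{1}{\sqrt{H_y!\,\nu_y^{H_y}}}\sum_{j=0}^{H_y}\binom{H_y}{j}(Y_y)_j(-\nu_y)^{H_y-j},$$
where $\nu_y=m\rho_y(y)\le\lambda/k$ and $(\cdot)_j$ is the falling factorial. These functions are orthonormal. Since $\mathbb E(Y_y)_j=\nu_y^j$,
$$\mathbb E|\chi_H|\le(4\lambda/k)^{|H|/2}.\tag{9}$$

Let $P(H)$ be the probability that $|H|$ independent facts form $H$. For degenerate $\psi$,
$$U_\psi(Y)=\sqrt{\ell!\,m^\ell}\sum_{|H|=\ell}\sqrt{P(H)}\,\psi(H)\chi_H(Y).\tag{10}$$
Indeed, on expanding the right side, every term containing a factor $-\nu_y$ averages out an argument of $\psi$ and vanishes. What remains is $U_\psi(Y)$.

The *shape* $G$ of $H$ is its isomorphism class as a multigraph with roles and without isolated vertices. Let $v(G)$ be its number of vertices and $P(G)$ the probability that $\mathbf y$ has shape $G$. By symmetry of the entities, $K\psi(H)=\langle\psi,L_G\rangle$, where
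$$L_G(\mathbf x)=P(G\mid\mathbf x)/P(G).$$
Let $\Pi$ be the orthogonal projection onto degenerate functions. In $\bigoplus_\ell L^2(\rho_x^{\otimes\ell})$, define
$$b_H=s^{|H|}\sqrt{P(H)}\,\Pi L_G,\qquad\Lambda(Y)=\Big\|\sum_{|H|\le D}\chi_H(Y)\,b_H\Big\|.$$
Equations (7), (8), (10) and Cauchy–Schwarz give
$$|\mathbb E_{\mathbb P}[F\mid\mathcal G]|\le2\Lambda(Y)\,\mathbb E_{\mathbb Q}[F^2\mid\mathcal G]^{1/2}.\tag{11}$$

### D.2 The Contribution of One Shape

Put $\phi^+(c)=\min\{1,\phi(c)+\eta\}$, which is nonincreasing in $c$. Define
$$w_G=\sum_{H\text{ of shape }G}\|b_H\|^2=s^{2|G|}P(G)\|\Pi L_G\|^2,\qquad\Omega(G)=s^{2|G|}\prod_{v\in G}\phi^+(\deg v-1).$$
Loops count twice in degrees. An *isolated edge* is a component consisting of one edge that is not a loop.

**Lemma 10.** If $|G|\le D$, then $w_G\le2\Omega(G)$. If $G$ also has an isolated edge, then $w_G\le\eta\,\Omega(G)$.

*Proof.* We have $P(G)\|L_G\|^2=\mathbb E[P(G\mid\mathbf x)\mid G]$. Suppose $\mathbf x$ contains $v(G)+h$ distinct names, and reveal their images under $f$ one at a time. Each weight class has at least $k/C$ names and each entity has at most $1/p_*$ names. So each image repeats an earlier entity with conditional probability at most $CD/k$. Shape $G$ requires $h$ repeats, which gives
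$$P(G\mid\mathbf x)\le(CD^2/k)^h\le\eta^h.$$

Given $f$ and $\mathbf y$, all mentions choose their names independently. An entity $a$ of degree $c+1$ uses a single name with probability $\sum_{f(i)=a}p_i^{c+1}$, and otherwise adds at least one to $h$. The average of this probability over $a$ is $\phi(c)$. Given $G$, its vertices occupy a uniform tuple of distinct entities, whose law is at most twice that of an i.i.d. tuple. Hence
$$P(G)\|L_G\|^2\le\mathbb E[\eta^h\mid G]\le2\prod_v\phi^+(\deg v-1).\tag{12}$$
This proves the first claim.

Now let $G$ have $\ell$ edges and consist of $G'$ together with an isolated edge of relation $\tau$. Add an independent fact of relation $\tau$ to a copy of $G'$. The result has shape $G$ with probability $1-\zeta$, where $\zeta\le4\ell/k$. Otherwise it has one of at most $4q\ell^2$ shapes $G''$, with probabilities $\zeta_{G''}$. Because $K$ preserves degeneracy,
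$$(1-\zeta)\,\Pi L_G=-\sum_{G''}\zeta_{G''}\,\Pi L_{G''}.$$

Let $\rho(\tau)$ be the probability of relation $\tau$. Then $P(G)\le\ell P(G')\rho(\tau)$ and $P(G'')\ge P(G')\rho(\tau)\zeta_{G''}$. By Cauchy–Schwarz,
$$P(G)\|\Pi L_G\|^2\le2\zeta\ell\sum_{G''}P(G'')\|L_{G''}\|^2.$$
Monotonicity of $\phi^+$ gives $\Omega(G'')\le\Omega(G)$. Applying (12) yields $w_G\le C(D^4/k)\,\Omega(G)\le\eta\,\Omega(G)$. ∎

### D.3 Summing over Trees

The term $\eta$ accounts for several names of one entity acting together. It needs care because it does not decay with the degree of a vertex.

Define $W_T^+$ by (4) with $\phi^+$ in place of $\phi$. Remove the root factor by setting $V_T=W_T/\phi(c_T)$ and $V_T^+=W_T^+/\phi^+(c_T)$. Paths show that $\phi(1)\le\beta$. So there is $c_0>0$ with $s^2\phi^+(1)\le1-c_0$ for large $k$. Consequently $W_T^+\le1-c_0$ whenever $T$ has an edge, and $\Omega(G)\le1-c_0$ for every connected shape other than an isolated edge.

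**Lemma 11.** There is a constant $\bar\Theta$ with $s^2q\bar\Theta<1$ such that, for large $k$,
$$\sum_{|T|\le D}W_T^+\le\mathcal Z+1,\qquad\sum_{|T|\le D}\phi^+(c_T+1)V_T^+\le\bar\Theta.$$

*Proof.* Sums of quantities marked $+$ are restricted to $|T|\le D$. Assume the first bound for trees of depth at most $t$; it holds for $t=0$. A root has at most $(D+1)^q$ possible multisets of single-vertex branches. Summing over trees of depth at most $t+1$ gives
$$\eta\sum_TV_T^+\le\eta(D+1)^q\prod_{\substack{1\le|S|\le D\\ \operatorname{depth}S\le t}}(1-W_S^+)^{-q}\le\eta(D+1)^qe^{q(\mathcal Z+1)/c_0}=:\eta'.$$
Our choice of $D$ gives $(D+1)^2\eta'\to0$.

In $W_T^+$, expand $\phi^+\le\phi+\eta$ from the root downward. Stop expanding below any vertex at which $\eta$ is chosen. The term with no stopping vertex is $W_T$.

A term with $h$ stopping vertices is obtained from a tree weighted by $W$ by replacing $h$ of its leaves with trees weighted by $\eta V^+$. There are at most $(D+1)^h$ choices of leaves. Each resulting tree has at most $(D+1)^h$ sets of $h$ vertices, which bounds the multiplicity of the term. Thus, over depths at most $t+1$,
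$$\sum_T(W_T^+-W_T)\le\mathcal Z\sum_{h\ge1}\big((D+1)^2\eta'\big)^h=o(1),$$
uniformly in $t$. This closes the induction.

Let $\Theta=\sum_T\phi(c_T+1)V_T$. The inequality
$$\phi^+(c_T+1)V_T^+\le\phi(c_T+1)V_T+(W_T^+-W_T)+\eta V_T^+$$
bounds the second sum in the lemma by $\Theta+o(1)$.

It remains to show $s^2q\Theta<1$. Up to isomorphism, a tree with a marked vertex at depth $h$ corresponds bijectively to a sequence of $h$ roles and $h+1$ trees hanging from the path. The total $W$-weight of these marked trees is $(s^2q\Theta)^h\mathcal Z$. Their sum over $h$ is at most $\sum_T(|T|+1)W_T<\infty$. So $s^2q\Theta<1$, and we take $\bar\Theta$ slightly larger than $\Theta$. ∎

Deleting a leaf turns a tree shape into a role and a rooted tree. Tree shapes therefore have total $\Omega$-weight at most $q(\mathcal Z+1)$.

### D.4 Summing over Components with Cycles

The *core* of a component with a cycle is what remains after repeatedly deleting leaves. A core with $\ell$ edges and $v$ vertices has *rank* $j=\ell-v+1\ge1$.

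There are at most $q^\ell\ell^{3j}$ such cores. To see this, start from one vertex and repeatedly follow unused edges from a visited vertex until a visited vertex is reached. Each such path raises the rank by one and is specified by its start, length and end. The roles give the factor $q^\ell$.

Every core vertex has core degree at least two. By Lemma 11, the components with a given core have total $\Omega$-weight at most $s^{2\ell}\bar\Theta^{v}$.

Put $\gamma=12\log\lambda/\log k=o(1)$. Call a core *dense* if $j>\max(1,\gamma\ell)$. Components whose cores are not dense have total weight at most
$$\sum_{\ell\le D}\ \sum_{j\le\max(1,\gamma\ell)}(s^2q\bar\Theta)^\ell(C\ell^3)^j\le C\sum_{\ell}\ell^4\Big(s^2q\bar\Theta\,(CD^3)^\gamma\Big)^\ell.$$
Since $(CD^3)^\gamma\le e^{36c_1+o(1)}$, this is bounded when $c_1$ is small.

The *dense part* of a shape is the union of its dense cores. Fix a possible dense part $G_1$. Multisets of the other components, excluding isolated edges, contribute a factor $\prod(1-\Omega)^{-1}\le e^{C/c_0}$. By Lemma 10, isolated edges can be included at the cost of a factor $2+\eta(D+1)^q\le3$. Therefore
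$$\sum_{\substack{|G|\le D\\ G\text{ has dense part }G_1}}w_G\le C\,\bar\Theta^{v(G_1)}.\tag{13}$$

### D.5 Completing the Bound

We use (9) for the dense part and orthogonality for the rest. Let $H_1$ be the dense part of $H$. Repeated facts form cycles, so $H_1$ and $H\setminus H_1$ involve different facts. Thus $\chi_H=\chi_{H_1}\chi_{H\setminus H_1}$. For fixed $H_1$, the second factors are orthonormal and jointly independent of the first. It follows that
$$\mathbb E\Lambda\le\sum_{H_1}\mathbb E|\chi_{H_1}|\,\Big(\sum_{H\text{ with dense part }H_1}\|b_H\|^2\Big)^{1/2}.$$

A shape $G_1$ has at most $k^{v(G_1)}$ copies, and by symmetry they share the sum (13) equally. With (9),
$$\mathbb E\Lambda\le C\sum_{G_1}(k\bar\Theta)^{v(G_1)/2}(4\lambda/k)^{|G_1|/2}.$$

The summand is multiplicative over cores. For one dense core it is at most $k^{-j/4}(C\lambda)^{\ell/2}$, because $j\ge2$. Also $\ell^{3j}\le k^{j/12}$, and $j>\gamma\ell$ gives $k^{-j/12}\le\lambda^{-\ell}$. The sum over single dense cores is therefore at most
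$$\sum_{\ell\ge1}(C/\sqrt\lambda)^\ell\sum_{j\ge2}k^{-j/12}=o(1).$$
The sum over multisets of dense cores is then $1+o(1)$, so $\mathbb E\Lambda\le C$.

Finally, center $F$ so that $\mathbb E_{\mathbb Q}F=0$. The event $E\in\mathcal G$ that the counts are typical and $\Lambda\le3C$ has probability at least $\frac12$. By (11),
$$\tfrac12|\mathbb E_{\mathbb P}F|\le|\mathbb E_{\mathbb P}[F1_E]|+\sqrt{\operatorname{Var}_{\mathbb P}F}\le6C\sqrt{\operatorname{Var}_{\mathbb Q}F}+\sqrt{\operatorname{Var}_{\mathbb P}F}.\qquad∎$$

## E Proof of Theorem 5

### E.1 Structure above the Threshold

Suppose $\mu\ge(\frac12+\varepsilon)\log k$. By the Chernoff bound, there is $\alpha=\alpha(\varepsilon)>0$ with $\Pr[\mathrm{Poi}(\mu-1)\le\alpha\mu]\le k^{-(1+\varepsilon)/2}$. Call a name *rare* if it occurs in at most $\alpha\mu$ sentences, and *frequent* otherwise. The following hold w.h.p.

**(E1)** *The entities of two different rare names are at distance greater than two in $Y$, and no rare name's entity has a loop.*

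The expected number of pairs of names joined by an entity path of length at most two is $O(k\lambda^2)$. The sentences from these two names to entities off the path have independent Poisson counts of mean at least $\mu-1$. The expected number of violations is thus $O(\lambda^2k^{-\varepsilon})$. Loops contribute $O(\lambda k^{-1/2})$.

**(E2)** *For entities $a\ne a'$, at most two facts join them, and at most two facts at $a$ have their other end adjacent to $a'$.*

A violation would contradict (A3).

**(E3)** *For some constant $\delta>0$, every nonempty set $U$ of at most $\delta k$ names spans fewer than $\alpha\mu|U|/20$ sentences.*

For $|U|=u$, the count is Poisson with mean at most $C\mu u^2/k$. The failure probability is at most
$$\sum_{1\le u\le\delta k}(Ck/u)^u\big(Cu/(\alpha k)\big)^{\alpha\mu u/20},$$
which is $o(1)$ for small $\delta$.

### E.2 Correcting an Almost Correct Map

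Start from any $g$ with $o(k)$ errors. When $\beta>1$, Theorem 4(a) supplies one w.h.p., since $\lambda\to\infty$. Update all names simultaneously: send $i$ to an entity $a$ that maximizes the number of sentences at $i$ whose other name $j$ has $g(j)$ adjacent to $a$ in $Y$.

Let $U$ be the set of frequent names on which $g$ errs. Let $b_i$ count the sentences at $i$ whose other name lies in $U$, and let $n_i$ count all sentences at $i$. By (E1) and (E2), at most two sentences at $i$ lead to rare names. So $f(i)$ scores at least $n_i-b_i-2$, while every other entity scores at most $b_i+4$. A frequent name can be wrong after the update only if $b_i\ge\alpha\mu/3$.

If $U$ is empty, it stays empty. Otherwise, suppose a set $U'$ of $\lceil|U|/2\rceil$ frequent names is wrong after the update. Then $U\cup U'$ spans at least $\alpha\mu|U'|/6\ge\alpha\mu|U\cup U'|/18$ sentences, contradicting (E3). So the number of errors at least halves, and all frequent names are correct after $O(\log k)$ rounds.

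Now delete from $Y$ the images of all sentences between frequent names. Let a rare name $i$ occur in $[i,\sigma,j]$. By (E1), $j$ is frequent, $f(j)\ne f(i)$, and every remaining fact at $f(j)$ comes from a sentence containing $i$. The other end of any such fact is $f(i)$. This completes exact recovery.

For uniqueness, suppose $g(X)=Y$, with no assumption on $\beta$. By Proposition 3, $g$ has $o(k)$ errors. For $i\in U$, the wrong entity $g(i)$ scores $n_i$, so $b_i\ge\alpha\mu-4$. By (E3), $U$ is empty. For a rare name $i$ as above, $[g(i),\sigma,f(j)]$ must then be one of the remaining facts, so $g(i)=f(i)$. This proves (a).

### E.3 Impossibility below the Threshold

Suppose $\mu\le(\frac12-\varepsilon)\log k$. Given $f$, choose a set $A$ of $\Theta(k)$ names of weight $p_*$ with distinct entities and $|A|\le k/2$. Fix a role $\sigma$. For $i\in A$, let $E_i$ be the event that $i$ occurs in exactly one sentence, and that it has the form $[i,\sigma,j]$ with $j\notin A$.

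Then $\Pr E_i\ge\frac12\lambda p_*e^{-\mu}\ge k^{-1/2+\varepsilon}$, and $\Pr(E_i\cap E_{i'})\le e^{q\lambda/k}\Pr E_i\Pr E_{i'}$ for $i\ne i'$. By Chebyshev's inequality, w.h.p. at least $k^{1/2+\varepsilon}/C$ of these events occur. Given which ones occur, the partners $j$ are i.i.d. on at most $n$ names. Split these names into groups of size about $k^{1/2+\varepsilon/2}$ and apply the birthday bound in each group. The number $J$ of disjoint pairs with a common partner tends to infinity in probability.

Exchanging the two names of such a pair preserves $X$ and the weights. Composing $f$ with the exchange therefore preserves both $f(X)=Y$ and the prior probability, but changes the map on names that occur. Hence the true restriction of $f$ to the occurring names has posterior probability at most $2^{-J}$. Any estimator succeeds with probability at most $\Pr[J<h]+2^{-h}$, for every $h$. This proves (b). ∎
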